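# Decentralized Douglas–Rachford splitting over arbitrary closed sets from arbitrary initial points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize an average of smooth losses over a nonconvex subset of $\mathbb R^p$. Deng, Hu and Wang proved an $\mathcal O(1/K)$ rate for a decentralized Douglas–Rachford method, DDRS, on compact submanifolds, under conditions that tie the initial points and the step size to the geometry. We introduce a perturbed method, PDDRS, that attains this rate in expectation on every closed set, and for every lower semicontinuous regularizer. The initial points are arbitrary, the step size is $1/(20L)$, and the number of gossip rounds per iteration depends only on $p$ and the spectral gap. The obstacle is that the projection may be discontinuous. We overcome it by proving that every monotone map, once clipped, is stable under a shared random shift. We also give inexact and deterministic variants, and a lower bound showing that the communication complexity is optimal in the worst case, including its logarithmic factor.

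## I. Introduction

Orthogonality, sparsity, low rank and quantization lead to nonconvex constraints in learning and signal processing. When the data are spread over a network, the resulting problem is

$$\min_{x\in\mathbb R^p}\ F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{I.1}$$

Here the $L$-smooth loss $f_i$ is known only to agent $i$, and $g$ is common to all agents. Our main example is the indicator $g=\delta_{\mathcal M}$ of a closed set $\mathcal M$.

For a compact submanifold $\mathcal M$, Deng, Hu and Wang [1, Theorem IV.1] combined Douglas–Rachford splitting (DRS) with gradient tracking and obtained the rate $\mathcal O(1/K)$ for the squared stationarity and consensus errors. Suppose that $\mathcal M$ has diameter $\zeta$ and is $2\gamma$-proximally smooth, so that points at distance less than $2\gamma$ have unique projections. Their theorem requires, among other things, that the initial average lie within $\gamma/4$ of $\mathcal M$, and that the step size $\alpha$ and the number $t$ of rounds per iteration satisfy

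$$\alpha\le\min\Big\{\frac1{49L},\frac{\gamma}{96L\zeta}\Big\},\qquad t\ge\log_{\sigma_2}\frac1{12\sqrt n},$$

where $1-\sigma_2$ is the spectral gap. These conditions confine the iterates to a tube in which the projection is Lipschitz continuous.

Centralized DRS needs no such tube [12], [13], and sets defined by a sparsity or rank bound have none. Can a gossip-based DRS method match the generality of the centralized one, and how much communication does that take?

### A. Our contributions

- **A global rate without geometric assumptions.** Theorem IV.1 gives the rate $\mathcal O(1/K)$ in expectation, and $o(1/K)$ almost surely, for every proper lower semicontinuous $g$ with $F$ bounded below. It covers all initial points and all $\alpha\le1/(20L)$, with absolute numerical constants. We modify DDRS to achieve this, and Section III shows that a modification is necessary.

- **Communication independent of the number of agents.** PDDRS needs no leader, only a shared random seed. With initial gap $\Delta$, it reaches an $\epsilon$-stationary point in
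$$\mathcal O\Big(\frac{\log(2p)}{\sqrt{1-\sigma_2}}\cdot\frac{L\Delta}{\epsilon}\Big)$$
rounds after a logarithmic warm-up. One gradient per iteration can replace the proximal map of $f_i$. A deterministic variant with one designated agent has $\log(2n)$ in place of $\log(2p)$.

- **A matching lower bound.** Theorem VI.1 shows that neither logarithm can be improved in the worst case. It applies to all randomized oracle methods, with shared randomness and unlimited message sizes.

### B. Related works

Riemannian gradient tracking with several consensus rounds per iteration was developed in [2], [3]. After [1], Hu and Deng [4] showed that one round suffices if the agents start in a neighborhood of consensus determined by the manifold and the spectral gap. Other single-round methods treat compact submanifolds [5], [6] or the Stiefel manifold [7], [8]. All of these works rely on a smooth constraint set.

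For composite problems, convex regularizers are covered in [9] and weakly convex terms in [10]. Zeng and Yin [11] allow general nonconvex proximable terms with a fixed step size, but their limits are stationary for a penalized problem. A centralized method can also be simulated along a spanning tree. Each iteration then costs at least the diameter, which grows with $n$ on bounded-degree graphs even when the spectral gap is fixed. We know of no earlier guarantee for general closed sets that avoids this growth.

We take the combination of DRS and tracking from [1], the envelope from [13], [14], tracking itself from [15], [16], and Chebyshev gossip from [17]. Stabilizing a minimizer by a random linear term is the idea behind following the perturbed leader [18], and shared randomness plays a similar role in replicable learning [19]. Our stability lemma uses the random-hyperplane formula familiar from [20]. The lower bound builds on randomly rotated chains [21] and on distributing a chain over a network [17], [22], [23]. Its branching constraint set is what produces the extra logarithm.

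### C. Notation

We write $|\cdot|$ for the Euclidean norm. For a stack $\mathbf x=(x_1,\dots,x_n)$, set

$$\hat x=\frac1n\sum_i x_i,\qquad \langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle,\qquad \|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle .$$

A single vector is identified with the stack of its $n$ copies. Matrices act by $(A\mathbf x)_i=\sum_jA_{ij}x_j$, and $J=\mathbf 1\mathbf 1^\top/n$. The projection onto the ball of radius $r\ge0$ about the origin is $\operatorname{clip}_r$. It is $1$-Lipschitz both in its argument and in $r$. The limiting subdifferential is denoted by $\partial$.

## II. Preliminary

The agents are the vertices of a connected undirected graph $G$.

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges of $G$, and $\sigma_2:=\|W-J\|_2<1$.

Our methods communicate through a matrix $A$ such that

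$$A\mathbf 1=A^\top\mathbf 1=\mathbf 1,\qquad \|A-J\|_2\le\eta \tag{II.1}$$

for a prescribed $\eta\in(0,1)$. One choice is $A=W^t$ with $t=\lceil\ln(1/\eta)/(1-\sigma_2)\rceil$. For $\sigma_2>0$, the Chebyshev choice $A=\mathsf T_t(W/\sigma_2)/\mathsf T_t(1/\sigma_2)$ needs only

$$t=\big\lceil\ln(2/\eta)/\sqrt{1-\sigma_2}\,\big\rceil \tag{II.2}$$

rounds, because $|\mathsf T_t|\le1$ on $[-1,1]$ and $\mathsf T_t(1/\sigma_2)\ge\frac12e^{t\sqrt{1-\sigma_2}}$. Our proofs use only (II.1). They therefore also cover any fixed sequence of such matrices, as arises on time-varying networks.

### A. Proximal maps

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F^*:=\inf F>-\infty$.

Throughout, the step size satisfies $0<\alpha\le1/(20L)$. Since $g\ge F^*-f$, the map

$$\operatorname{prox}_{\alpha g}(y):=\operatorname*{argmin}_z\big\{\alpha g(z)+\tfrac12|z-y|^2\big\}$$

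has nonempty values, is locally bounded and has a closed graph [24, Theorem 1.25]. In particular, it has a Borel selection. Adding two minimality inequalities shows that it is monotone:

$$\langle z-z',y-y'\rangle\ge0\quad\text{for } z\in\operatorname{prox}_{\alpha g}(y),\ z'\in\operatorname{prox}_{\alpha g}(y').$$

Each agent may break ties by its own Borel rule.

### B. The Douglas–Rachford envelope

Let $h_i=\frac12|\cdot|^2-\alpha f_i$ and $D_i(z,x)=h_i(z)-h_i(x)-\langle\nabla h_i(x),z-x\rangle$. Then

$$\tfrac{19}{40}|z-x|^2\le D_i(z,x)\le\tfrac{21}{40}|z-x|^2. \tag{II.3}$$

Define

$$\mathcal L(\mathbf x,z):=\alpha F(z)+\frac1n\sum_iD_i(z,x_i),\qquad \Phi(\mathbf x):=\min_z\mathcal L(\mathbf x,z)\ge\alpha F^*.$$

The function $\Phi/\alpha$ is the Douglas–Rachford envelope of the consensus form of (I.1), written in the variable $\mathbf x$.

### C. Stationary point

**Definition 1.** A stack $\mathbf x$ is $\epsilon$-stationary if

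$$\mathcal R(\mathbf x):=\inf_{z\in\operatorname{dom}g}\big\{\operatorname{dist}^2(0,\partial F(z))+L^2\|\mathbf x-z\|^2\big\}\le\epsilon .$$

This measure controls the errors studied in [1]. Let $g=\delta_{\mathcal M}$ for a compact submanifold, so that $\operatorname{dist}(0,\partial F(z))=|\operatorname{grad}f(z)|$. Let $\bar x$ be a projection of $\hat x$ onto $\mathcal M$. Every $z\in\mathcal M$ satisfies $\|\mathbf x-\bar x\|\le\|\mathbf x-z\|$, and hence $|\bar x-z|\le2\|\mathbf x-z\|$. If $L$ is also a Lipschitz constant of $\operatorname{grad}f$, as in [1], then

$$L^2\|\mathbf x-\bar x\|^2\le\mathcal R(\mathbf x),\qquad |\operatorname{grad}f(\bar x)|^2\le5\mathcal R(\mathbf x). \tag{II.4}$$

For any closed $\mathcal M$, projecting each $x_i$ onto $\mathcal M$ gives feasible points and multiplies $\mathcal R$ by at most $4$.

## III. A perturbed decentralized Douglas–Rachford splitting method

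With $\mathbf q_k:=\mathbf x_k-\mathbf s_k$, the DDRS iteration of [1] is

$$\begin{aligned}
s_{i,k+1}&=s_{i,k}+z_{i,k}-x_{i,k}, & x_{i,k+1}&=\operatorname{prox}_{\alpha f_i}(s_{i,k+1}),\\
\mathbf d_{k+1}&=W^t\mathbf d_k+\mathbf q_{k+1}-\mathbf q_k, & z_{i,k+1}&\in\mathcal P_{\mathcal M}\big((W^t\mathbf x_{k+1})_i+d_{i,k+1}\big).
\end{aligned}$$

Outside the setting of [1], it can fail for every $\alpha$ and $t$. Take two agents with $W_{11}=W_{22}=3/4$.

*A bad start on a manifold.* Let $\mathcal M$ be the unit circle, $f_i=0$, and $\mathbf s_0=\mathbf z_0=(e,-e)$ with $|e|=1$. Since $W^t(e,-e)=2^{-t}(e,-e)$, the iterates never move.

*A common start on a sparsity set.* Let $\mathcal M$ be the union of the two axes of $\mathbb R^2$. Take $f_1=\frac12|x-(2,0)|^2$ and $f_2=\frac12|x-(0,2)|^2$, and start at $0$. With mirrored tie-breaking, the agents remain mirror images, so $\hat x_k$ stays on the diagonal. A point $z=(a,0)$ or $(0,a)$ then contributes at least $(a-1)^2+a^2/2$ in Definition 1. Hence $\mathcal R(\mathbf x_k)\ge1/3$ for all $k$.

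In both examples, the agents sit on opposite sides of a discontinuity of the projection. We move them to the same side with a shared random shift. The shift must exceed their disagreement, yet remain smaller than a typical step. We enforce both requirements by clipping the steps and learning the clipping radius through gossip.

---

**Algorithm 1: Perturbed decentralized DRS (PDDRS)**

**Input:** arbitrary $\mathbf x_0$, a radius $\rho_0>0$, the step size $\alpha$, and $A$.

Set $s_{i,0}=x_{i,0}+\alpha\nabla f_i(x_{i,0})$, $\mathbf c_0=A\mathbf x_0$, $\mathbf d_0=A\mathbf q_0$ and $r_{i,0}=\rho_0$. For $k=0,1,\dots$:

1. From the shared seed, draw an independent $\xi_k$, uniform on $\{\xi:|\xi|\le1/25\}$.
2. Choose $z_{i,k}\in\operatorname{prox}_{\alpha g}(c_{i,k}+d_{i,k}+r_{i,k}\xi_k)$.
3. Set $u_{i,k}=\operatorname{clip}_{r_{i,k}}(z_{i,k}-c_{i,k})$ and $w_{i,k}=c_{i,k}+u_{i,k}$.
4. Set $s_{i,k+1}=s_{i,k}+w_{i,k}-x_{i,k}$ and $x_{i,k+1}=\operatorname{prox}_{\alpha f_i}(s_{i,k+1})$.
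5. Set $\mathbf c_{k+1}=A\mathbf x_{k+1}$ and $\mathbf d_{k+1}=A(\mathbf d_k+\mathbf q_{k+1}-\mathbf q_k)$.
6. Set $r_{i,k+1}=\big|\sum_jA_{ij}(r_{j,k}/2+|u_{j,k}|)\big|$.

---

Steps 5 and 6 share the same $t$ rounds. When clipping is inactive, $w_{i,k}=z_{i,k}$ and step 4 is the DDRS step. At all times,

$$q_{i,k}=-\alpha\nabla f_i(x_{i,k}),\qquad \hat d_k=\hat q_k.$$

We write $\mathbf y_k:=\mathbf x_k+\mathbf q_k$, so that $y_{i,k}=\nabla h_i(x_{i,k})$.

## IV. Convergence analysis

In this section, Assumptions 1 and 2 hold and $A$ satisfies (II.1) with

$$\eta:=10^{-18}/p. \tag{IV.1}$$

We have not optimized this constant, which enters $t$ only logarithmically. Define the reference radius and the disagreement by

$$\rho_{k+1}:=\frac1n\sum_i\Big(\frac{r_{i,k}}2+|u_{i,k}|\Big),\qquad N_k:=\|\mathbf x_k-\hat x_k\|+\frac1\eta\|\mathbf d_k-\hat q_k\|.$$

Note that $N_0\le\|\mathbf x_0-\hat x_0\|+\|\mathbf q_0-\hat q_0\|$. The initial data enter through

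$$\Delta:=\frac{\Phi(\mathbf x_0)}\alpha-F^*,\qquad \mathcal C:=\alpha\Delta+N_0^2+\rho_0^2,\qquad \tau_0:=\Big\lceil\log_4\frac{7\sqrt{\mathcal C}}{\rho_0}\Big\rceil .$$

Our potential is $V_k:=\Phi(\mathbf x_k)-\alpha F^*+\frac3{20}\rho_k^2\ge0$. The proofs of the three lemmas and the theorem below are in Appendix B.

The first lemma describes a DRS step toward an arbitrary target.

**Lemma 1.** Let $\mathbf b_k=\mathbf w_k-\mathbf x_k$ and $\mathbf v_k=\mathbf y_{k+1}-\mathbf y_k$. For any $\mathbf w_k$, step 4 satisfies

$$|x_{i,k+1}-w_{i,k}|\le\tfrac1{19}|b_{i,k}|\quad\text{for all } i. \tag{IV.2}$$

Moreover, (IV.2) implies $\|\mathbf q_{k+1}-\mathbf q_k\|\le\frac1{19}\|\mathbf b_k\|$, $\|\mathbf v_k-\mathbf b_k\|\le\frac2{19}\|\mathbf b_k\|$, and, for all $z\in\operatorname{dom}g$,

$$\mathcal L(\mathbf x_{k+1},z)\le\mathcal L(\mathbf x_k,z)-\tfrac3{10}\|\mathbf b_k\|^2+\langle\mathbf v_k,\mathbf w_k-z\rangle. \tag{IV.3}$$

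Next, the radius controls the disagreement after a short transient, whatever the starting point.

**Lemma 2.** For all $k$,

$$\hat r_k\ge\rho_k,\qquad \|\mathbf r_k-\rho_k\|\le4\eta\rho_k,\qquad \rho_k/2\le\rho_{k+1}\le2\rho_k. \tag{IV.4}$$

The stopping time $\tau:=\min\{k:N_k\le3\rho_k\}$ satisfies $\tau\le\tau_0$ and $V_\tau\le10\,\mathcal C$. Moreover, $N_k\le3\rho_k$ for all $k\ge\tau$.

From then on, the potential decreases in expectation. Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$.

**Lemma 3.** On the event $\{\tau\le k\}$, we have $\mathbb E_kV_{k+1}\le V_k-\rho_k^2/40$.

These lemmas lead to our main result.

**Theorem IV.1.** Suppose that Assumptions 1 and 2 hold, $0<\alpha\le1/(20L)$, and $A$ satisfies (II.1) and (IV.1). Run Algorithm 1 from any $\mathbf x_0$ and any $\rho_0>0$, and put $k_0=11\tau_0$. Then

$$\mathbb E\sum_{k\ge k_0}\min_{j\le k}\mathcal R(\mathbf x_j)\le\frac{10^4\,\mathcal C}{\alpha^2},\qquad \mathbb E\sum_{k\ge k_0}\|\mathbf x_k-\hat x_k\|^2\le3600\,\mathcal C. \tag{IV.5}$$

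In particular, for every $K\ge k_0$,

$$\mathbb E\min_{k\le K}\mathcal R(\mathbf x_k)\le\frac{10^4\,\mathcal C}{\alpha^2(K-k_0+1)}.$$

Almost surely, $\min_{k\le K}\mathcal R(\mathbf x_k)=o(1/K)$ and $\|\mathbf x_k-\hat x_k\|\to0$.

By (II.4), the same rates hold for the Riemannian gradient and the consensus error on compact submanifolds.

To count communication, let all agents start at $x_0\in\operatorname{dom}g$, and put $H^2=\frac1n\sum_i|\nabla f_i(x_0)-\nabla f(x_0)|^2$. Then $\Delta\le F(x_0)-F^*$ and $N_0\le\alpha H$. The choices $\alpha=1/(20L)$ and $\rho_0=\alpha\sqrt\epsilon$ give $\mathcal C/\alpha^2\le20L\Delta+H^2+\epsilon$. With (II.2), we obtain $\mathbb E\min_k\mathcal R(\mathbf x_k)\le\epsilon$ within

$$\mathcal O\Big(\frac{\log(2p)}{\sqrt{1-\sigma_2}}\Big(1+\frac{L\Delta+H^2}{\epsilon}\Big)\Big) \tag{IV.6}$$

rounds. The proofs use $\mathbf d_0$ only through $\hat d_0=\hat q_0$ and $N_0$. Applying $A$ to $\mathbf d_0$ a further $\mathcal O(\log(2+H^2/\epsilon))$ times therefore removes $H^2$ from (IV.6).

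## V. Inexact and deterministic extensions

The proximal map of $f_i$ need not be evaluated exactly. Replace step 4 by any Borel rule for choosing $x_{i,k+1}$ that satisfies (IV.2), followed by

$$s_{i,k+1}=x_{i,k+1}+\alpha\nabla f_i(x_{i,k+1}).$$

The analysis uses step 4 only through these two properties, so Theorem IV.1 holds unchanged.

For example, the exact proximal point is the fixed point of $x\mapsto w_{i,k}+\alpha(\nabla f_i(x_{i,k})-\nabla f_i(x))$. This map sends the ball (IV.2) into itself. Any number of its iterations from $w_{i,k}$ is thus admissible, including zero. Unlike the inexact method of [1], this needs no summable sequence of tolerances.

If one agent can be designated in advance, it can break the symmetry without randomness.

---

**Algorithm 2: Deterministic variant**

Initialize $\mathbf s_0,\mathbf c_0,\mathbf d_0$ as in Algorithm 1. For $k=0,1,\dots$:

1. Agent 1 chooses $z_k\in\operatorname{prox}_{\alpha g}(c_{1,k}+d_{1,k})$ and sets $u_{1,k}=n(z_k-c_{1,k})$. The others set $u_{i,k}=0$.
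2. Set $\mathbf w_k=\mathbf c_k+A\mathbf u_k$.
3. Perform steps 4 and 5 of Algorithm 1, with step 4 exact or inexact.

---

**Theorem V.1.** Suppose that Assumptions 1 and 2 hold, $0<\alpha\le1/(20L)$, and $A$ satisfies (II.1) with $\eta=1/(100\sqrt n)$. Define $N_k$ with this $\eta$. From any $\mathbf x_0$, Algorithm 2 satisfies

$$\sum_{k\ge0}\mathcal R(\mathbf x_k)\le\frac{20(\alpha\Delta+N_0^2)}{\alpha^2}.$$

The proof is in Appendix C. Thus (IV.6) holds deterministically with $\log(2n)$ in place of $\log(2p)$.

## VI. A matching lower bound

We consider the following methods. All agents know $G$ and share a random seed. In a round, each agent may send everything it knows to its neighbors. Between rounds, agent $i$ may perform arbitrary measurable computations and report candidate points. It may also query, at any point,

- $f_i$ and $\nabla f_i$;
- $\operatorname{prox}_{\alpha f_i}$, for any $\alpha<1/L$;
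- the full set of nearest points of $\mathcal M$.

These oracles are its only access to the problem. Each agent makes at most $Q$ queries and reports before the first round and between consecutive rounds.

Let $D_G$ be the largest integer such that every vertex has at least $n/2$ vertices at distance $D_G$ or more.

**Theorem VI.1.** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $T:=\lfloor cL\Delta/\epsilon\rfloor\ge2$ and $p\ge CTn^2\ln(nTQ)$. For every method as above, there are $L$-smooth losses and a compact set $\mathcal M\ni0$ such that:

1. $F(0)-F^*\le\Delta$, and $H^2\le L\Delta$ at $x_0=0$.
2. With probability at least $1/2$, every stack of points reported after fewer than $(T-1)D_G$ rounds has $\mathcal R(\mathbf x)\ge4\epsilon$.

Moreover, for every integer $h\ge1$, there are arbitrarily large networks satisfying Assumption 1 with

$$1-\sigma_2=\Theta(h^{-2}),\qquad D_G=\Omega\big(\log n/\sqrt{1-\sigma_2}\big).$$

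The proof is in Appendix D. On these networks, take $n\ge\max\{T,\ln Q\}$ and the smallest admissible $p$. Then $\log p=\Theta(\log n)$, and the lower bound matches both (IV.6) and its deterministic counterpart up to absolute constants.

This is a worst-case statement over closed sets and networks. The hard sets are not smooth manifolds, so it does not conflict with the single-round methods of [4]–[8].

## VII. Conclusion

A shared perturbation and an adaptive clipping radius allow decentralized DRS to converge on arbitrary closed sets from arbitrary initial points. Monotonicity of the proximal map replaces the proximal smoothness used in earlier analyses. The cost is a logarithmic factor in communication, which is unavoidable at this level of generality.

## Appendix A. Useful lemmas

**Lemma 4.** Let $y_i=\nabla h_i(x_i)$ and $z\in\operatorname{prox}_{\alpha g}(\hat y+e)$. Then, for all $z'$,

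$$\mathcal L(\mathbf x,z)\le\mathcal L(\mathbf x,z')+\langle e,z-z'\rangle, \tag{A.1}$$

$$\alpha\sqrt{\mathcal R(\mathbf x)}\le|\hat x-z|+|e|+\tfrac1{10}\|\mathbf x-z\|. \tag{A.2}$$

*Proof.* Up to an additive constant, $\mathcal L(\mathbf x,\cdot)-\langle e,\cdot\rangle$ equals $\alpha g+\frac12|\cdot-\hat y-e|^2$. This gives (A.1). The optimality condition is

$$\hat x-z+e+\frac\alpha n\sum_i\big(\nabla f_i(z)-\nabla f_i(x_i)\big)\in\alpha\,\partial F(z).$$

Together with $\alpha L\le1/20$, it gives (A.2). ∎

Let $z^\circ$ minimize $\mathcal L(\mathbf x_0,\cdot)$. By (II.3) and (A.2),

$$\alpha(F(z^\circ)-F^*)+\tfrac{19}{40}\|\mathbf x_0-z^\circ\|^2\le\alpha\Delta,\qquad \alpha^2\mathcal R(\mathbf x_0)\le3\alpha\Delta. \tag{A.3}$$

The next lemma replaces the Lipschitz continuity of the projection. It assumes no continuity or growth bound.

**Lemma 5.** Let $\mathcal S:\mathbb R^p\rightrightarrows\mathbb R^p$ be monotone, with a Borel selection $S$ defined on all of $\mathbb R^p$. Let $X$ be uniform on a ball of radius $a$. Let $X',P,P'$ be random vectors such that $P\in\mathcal S(X)$, $P'\in\mathcal S(X')$ and $|X'-X|\le\delta$ for a constant $\delta$. Then, for every $\rho>0$,

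$$\mathbb E|\operatorname{clip}_\rho P-\operatorname{clip}_\rho P'|^2\le48\rho^2\sqrt{p\delta/a}.$$

*Proof.* Put $\nu(v)=(v,\rho)/|(v,\rho)|\in\mathbb R^{p+1}$, and let $\theta$ be the angle between $\nu(P)$ and $\nu(P')$. Take an independent standard Gaussian vector $\Gamma=(\gamma,\gamma_0)\in\mathbb R^p\times\mathbb R$. For $h>0$, set $Y=X+h\gamma$ and

$$U=\langle\nu(P),\Gamma\rangle,\qquad U'=\langle\nu(P'),\Gamma\rangle,\qquad U''=\langle\nu(S(Y)),\Gamma\rangle .$$

Monotonicity gives $\langle S(Y)-P,\gamma\rangle\ge0$. Hence $U>0$ implies $U''>0$.

The vector $\Gamma'=((Y-X')/h,\gamma_0)$ is within $\delta/h$ of $\Gamma$. If $U'>\delta/h$, then $\langle\nu(P'),\Gamma'\rangle>0$. Monotonicity then gives $\langle\nu(S(Y)),\Gamma'\rangle>0$, so $U''>-\delta/h$.

Since $\Gamma$ is rotation invariant and $U'$ is standard normal,

$$\frac12+\frac{\mathbb E\theta}{2\pi}=\Pr(U>0\text{ or }U'>0)\le\Pr(U''>-\delta/h)+\frac{\delta}{h\sqrt{2\pi}}. \tag{A.4}$$

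Let $\kappa_p$ be the volume of the unit ball of $\mathbb R^p$. Slicing along a vector $v$ shows that the laws of $X+v$ and $X$ are at total variation distance at most $|v|\kappa_{p-1}/(a\kappa_p)$. We have $\kappa_{p-1}/\kappa_p\le\sqrt p/2$. This is an equality for $p=1$, and otherwise follows from the standard bound $\kappa_{p-1}/\kappa_p\le\sqrt{(p+1)/(2\pi)}$.

As $\mathbb E|\gamma|\le\sqrt p$, the laws of $(Y,\Gamma)$ and $(X,\Gamma)$ are within $hp/(2a)$ in total variation. The variable $\langle\nu(S(X)),\Gamma\rangle$ is standard normal, so

$$\Pr(U''>-\delta/h)\le\frac12+\frac\delta{h\sqrt{2\pi}}+\frac{hp}{2a}.$$

Substituting in (A.4) gives $\mathbb E\theta\le2\sqrt{2\pi}\,\delta/h+\pi hp/a$. Taking the infimum over $h$ yields $\mathbb E\theta\le8\sqrt{p\delta/a}$.

Finally, write $\nu(v)=(\nu_1,\nu_0)$. Then $\operatorname{clip}_\rho v=\rho\nu_1/\max\{|\nu_1|,\nu_0\}$. The denominator is $1$-Lipschitz in $\nu$ and is at least $\max\{|\nu_1|,1/\sqrt2\}$. The two clipped vectors therefore differ by at most $2\sqrt2\rho\theta$. They also differ by at most $2\rho$, so their squared distance is at most $6\rho^2\theta$. ∎

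## Appendix B. Convergence of PDDRS

When $k$ is fixed, we omit it and mark the index $k+1$ by a superscript $+$.

### A. Proof of Lemma 1

Step 4 gives $x_i^+-w_i=q_i^+-q_i$. Thus

$$|x_i^+-w_i|\le\tfrac1{20}|x_i^+-x_i|\le\tfrac1{20}\big(|x_i^+-w_i|+|b_i|\big),$$

which is (IV.2). From (IV.2) we obtain $\|\mathbf x^+-\mathbf x\|\le\frac{20}{19}\|\mathbf b\|$, and hence $\|\mathbf q^+-\mathbf q\|\le\frac1{19}\|\mathbf b\|$. The bound on $\mathbf v-\mathbf b=(\mathbf x^+-\mathbf w)+(\mathbf q^+-\mathbf q)$ follows.

Expanding the definition of $D_i$ gives the three-point identity

$$D_i(z,x_i^+)-D_i(z,x_i)=D_i(x_i,x_i^+)-\langle v_i,b_i\rangle+\langle v_i,w_i-z\rangle .$$

The first two terms on the right have average at most $(\frac{210}{361}-\frac{17}{19})\|\mathbf b\|^2\le-\frac3{10}\|\mathbf b\|^2$. This proves (IV.3). ∎

### B. Proof of Lemma 2

The first two claims of (IV.4) hold at $k=0$. Assume them at $k$, and let $a_i=r_i/2+|u_i|\in[r_i/2,3r_i/2]$. Then

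$$\rho/2\le\hat a=\rho^+\le\|\mathbf a\|\le2\rho .$$

Since $r_i^+=|(A\mathbf a)_i|$, we obtain $\hat r^+\ge\rho^+$ and $\|\mathbf r^+-\rho^+\|\le\eta\|\mathbf a\|\le4\eta\rho^+$. This proves (IV.4).

Clipping and (II.1) give

$$\|\mathbf w-\hat x\|\le(1+4\eta)\rho+\eta\|\mathbf x-\hat x\|,\qquad \|\mathbf b\|\le(1+4\eta)(\rho+N). \tag{B.1}$$

By Lemma 1 and step 5,

$$\|\mathbf x^+-\hat x^+\|\le\|\mathbf w-\hat x\|+\tfrac1{19}\|\mathbf b\|,\qquad \tfrac1\eta\|\mathbf d^+-\hat q^+\|\le\|\mathbf d-\hat q\|+\tfrac1{19}\|\mathbf b\|. \tag{B.2}$$

Adding these inequalities yields

$$N^+\le(1+4\eta)\rho+\eta N+\tfrac2{19}\|\mathbf b\|\le\tfrac{10}9\rho+\tfrac19N. \tag{B.3}$$

Hence $N^+/\rho^+\le\frac{20}9+\frac29N/\rho$. This recursion preserves $N\le3\rho$. It also gives $N_k/\rho_k\le\frac{20}7+4^{-k}N_0/\rho_0$, so $\tau\le\tau_0$.

For $k<\tau$ we have $\rho_k<N_k/3$. Then (B.1) and (B.3) give $N_{k+1}\le N_k/2$ and $\|\mathbf x_{k+1}-\mathbf x_k\|\le\frac32N_k$. Therefore $\|\mathbf x_\tau-\mathbf x_0\|\le3N_0$ and $\rho_\tau\le\max\{\rho_0,N_0\}$. Using $\Phi(\mathbf x_\tau)\le\mathcal L(\mathbf x_\tau,z^\circ)$, (II.3) and (A.3), we conclude that

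$$V_\tau\le\alpha(F(z^\circ)-F^*)+\tfrac{21}{20}\big(\|\mathbf x_0-z^\circ\|^2+9N_0^2\big)+\tfrac3{20}\rho_\tau^2\le10\,\mathcal C. \qquad∎$$

### C. Proof of Lemma 3

Fix a history with $\tau\le k$, so that only $\xi=\xi_k$ is random. The numbers

$$\delta_i:=|c_i-\hat x|+|d_i-\hat q|+|r_i-\rho|$$

do not depend on $\xi$. Lemmas 1 and 2 and (B.1) give, for every $\xi$,

$$\|\boldsymbol\delta\|\le7\eta\rho,\qquad \|\mathbf w-\hat x\|\le2\rho,\qquad \|\mathbf v-\mathbf b\|\le\rho/2,\qquad \|\mathbf v\|\le5\rho. \tag{B.4}$$

*Step 1: the clipped targets nearly agree.* Choose a Borel selection $z^*(\xi)\in\operatorname{prox}_{\alpha g}(\hat y+\rho\xi)$, which is bounded in $\xi$. Define

$$w^*=\hat x+\operatorname{clip}_\rho(z^*-\hat x),\qquad \omega(\xi)=\|\mathbf w-w^*\|/\rho .$$

The Lipschitz properties of clipping give

$$|w_i-w^*|\le2\delta_i+|\operatorname{clip}_\rho(z_i-\hat x)-\operatorname{clip}_\rho(z^*-\hat x)|.$$

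Apply Lemma 5 to $\mathcal S=\operatorname{prox}_{\alpha g}(\hat y+\cdot)-\hat x$, with $X=\rho\xi$ and $X'=c_i+d_i+r_i\xi-\hat y$. Here $a=\rho/25$ and $|X'-X|\le\delta_i$. Averaging over $i$ and using Jensen's and Minkowski's inequalities, we get

$$(\mathbb E_k\omega^2)^{1/2}\le14\eta+\big(48\sqrt{175p\eta}\big)^{1/2}\le10^{-3}. \tag{B.5}$$

*Step 2: descent of the envelope.* Let

$$\mathcal G=\{\xi:\omega(\xi)\le\tfrac14\text{ and }\omega(-\xi)\le\tfrac14\},\qquad Z=\mathbb E_k\big[\,|z^*-w^*|\ \big|\ \mathcal G\big].$$

By Markov's inequality, $\mu:=\Pr(\xi\notin\mathcal G)\le32\cdot10^{-6}$. The set $\mathcal G$ is symmetric, so $\mathbb E_k[\xi\mid\mathcal G]=0$. Apply (A.1) with $z'$ a minimizer of $\mathcal L(\mathbf x,\cdot)$. Since $z'$ and $\hat x$ do not depend on $\xi$,

$$\begin{aligned}
\mathbb E_k[\mathcal L(\mathbf x,z^*)\mid\mathcal G]&\le\Phi(\mathbf x)+\rho\,\mathbb E_k[\langle\xi,z^*-\hat x\rangle\mid\mathcal G]\\
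&\le\Phi(\mathbf x)+\tfrac1{25}\rho(\rho+Z)=:\bar\Phi .
\end{aligned}\tag{B.6}$$

Put $\Psi(\xi)=\Phi(\mathbf x^+)+\frac3{10}\|\mathbf b\|^2$.

Suppose first that $\xi\in\mathcal G$. Since $\hat b=\hat w-\hat x$, (B.4) gives $|\hat v-(w^*-\hat x)|\le\frac34\rho$. Clipping gives $\langle w^*-\hat x,z^*-w^*\rangle=\rho|z^*-w^*|$. Hence $\langle\hat v,z^*-w^*\rangle\ge\frac\rho4|z^*-w^*|$, and (IV.3) with $z=z^*$ yields

$$\Psi\le\mathcal L(\mathbf x,z^*)+5\rho^2\omega-\tfrac\rho4|z^*-w^*|.$$

Now suppose that $\xi\notin\mathcal G$. Use (IV.3) with $z=z^*(\xi')$, and average over $\xi'$ uniform on $\mathcal G$. By (B.4) and (B.6),

$$\Psi\le\bar\Phi+5\rho(3\rho+Z).$$

Combining the two cases gives

$$\begin{aligned}
\mathbb E_k\Psi&\le\Phi(\mathbf x)+\big(\tfrac1{25}+0.005+15\mu\big)\rho^2+\big(\tfrac1{25}+5\mu-\tfrac{1-\mu}4\big)\rho Z\\
&\le\Phi(\mathbf x)+0.046\rho^2 .
\end{aligned}\tag{B.7}$$

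The coefficient of $Z$ is negative, so no bound on the jumps of the proximal map is needed.

*Step 3: the radius.* We have

$$\|\mathbf u\|\le|\hat w-\hat x|+\|\mathbf w-\hat w\|+\|\mathbf c-\hat x\|\le\|\mathbf b\|+(\omega+3\eta)\rho .$$

Thus $\rho^+\le(\frac12+5\eta+\omega)\rho+\|\mathbf b\|$. By (B.5),

$$\mathbb E_k(\rho^+)^2\le0.51\rho^2+2\,\mathbb E_k\|\mathbf b\|^2 .$$

Multiply this by $3/20$ and add (B.7). The terms in $\mathbf b$ cancel, and $0.046+0.0765\le\frac3{20}-\frac1{40}$. ∎

### D. Proof of Theorem IV.1

Summing Lemma 3 on each event $\{\tau=j\}$ and using Lemma 2 gives

$$\mathbb E\sum_{k\ge\tau}\rho_k^2\le40\,\mathbb EV_\tau\le400\,\mathcal C. \tag{B.8}$$

Since $N_k\le3\rho_k$ for $k\ge\tau$, the second bound of (IV.5) follows.

We next show that an iteration with little growth of the radius certifies stationarity. Suppose that $k\ge\tau$ and $\rho^+\le\frac54\rho$. Since $\hat r\ge\rho$, we have $\frac1n\sum_i|u_i|\le\frac34\rho$. By (B.4), some agent satisfies $|u_i|+\delta_i<\rho$. For this agent $|u_i|<r_i$, so clipping is inactive and $z_i=c_i+u_i$. Consequently,

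$$|z_i-\hat x|\le\rho,\qquad \|\mathbf x-z_i\|\le4\rho,\qquad |c_i+d_i+r_i\xi-\hat y|\le\tfrac{26}{25}\rho .$$

By (A.2), $\alpha\sqrt{\mathcal R(\mathbf x_k)}\le\frac52\rho_k\le5\rho_{k+1}$.

Set $m_k=\alpha\min_{j\le k}\sqrt{\mathcal R(\mathbf x_j)}$, which is nonincreasing. We have shown that each $k\ge\tau$ satisfies $\rho_{k+1}\ge m_{k+1}/5$ or $\rho_{k+1}>\frac54\rho_k$. By induction,

$$\rho_k\ge\min\big\{m_k/5,\ (5/4)^{k-\tau}\rho_\tau\big\}\qquad(k\ge\tau).$$

Now $\rho_\tau\ge2^{-\tau}\rho_0$ and $(5/4)^{11}\ge10$. For $k\ge11\tau_0$, the second entry of the minimum is therefore at least $4^{\tau_0}\rho_0\ge7\sqrt{\mathcal C}$, which exceeds $m_k$ by (A.3). Hence $m_k\le5\rho_k$ for all $k\ge k_0$, and (B.8) proves the first bound of (IV.5).

The remaining claims follow because both series in (IV.5) converge almost surely and a nonincreasing summable sequence is $o(1/k)$. ∎

## Appendix C. Convergence of the deterministic variant

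*Proof of Theorem V.1.* Set $z_{-1}=z^\circ$ and

$$\beta_k=\|\mathbf x_k-z_k\|,\qquad M_k=N_k+\|\mathbf x_k-z_{k-1}\|.$$

Both $\|\mathbf x-\hat x\|$ and $|z-\hat x|$ are at most $\beta$. Since $\sqrt n\,\eta=1/100$, both $\|\mathbf c-\hat x\|$ and $|c_1-\hat x|$ are at most $\beta/100$, and

$$|c_1+d_1-\hat y|\le N/100 .$$

We have $\mathbf w-z=(\mathbf c-c_1)+(A\mathbf u-\hat u)$ and $\|\mathbf u\|=\sqrt n\,|z-c_1|$. Therefore

$$\|\mathbf w-z\|\le\beta/30,\qquad \tfrac{29}{30}\beta\le\|\mathbf b\|\le\tfrac{31}{30}\beta .$$

Apply (IV.3) with $\|\mathbf v\|\le\frac{21}{19}\|\mathbf b\|$, and then (A.1). This gives

$$\begin{aligned}
\mathcal L(\mathbf x_{k+1},z_k)&\le\mathcal L(\mathbf x_k,z_k)-\tfrac15\beta_k^2\\
&\le\mathcal L(\mathbf x_k,z_{k-1})-\tfrac15\beta_k^2+\tfrac1{100}M_k(\beta_k+M_k).
\end{aligned}$$

By (IV.2), $\|\mathbf x_{k+1}-\hat x_{k+1}\|\le\|\mathbf x_{k+1}-z_k\|\le\beta_k/10$. The second inequality of (B.2) still holds. Hence $M_{k+1}\le\frac4{15}\beta_k+\frac1{100}M_k$, and so

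$$M_{k+1}^2\le\tfrac17\beta_k^2+\tfrac1{5000}M_k^2 .$$

It follows that the nonnegative potential $U_k=\mathcal L(\mathbf x_k,z_{k-1})-\alpha F^*+M_k^2/7$ satisfies

$$U_{k+1}\le U_k-\tfrac18(\beta_k^2+M_k^2).$$

By (A.3), $U_0\le2(\alpha\Delta+N_0^2)$. By (A.2),

$$\alpha^2\mathcal R(\mathbf x_k)\le(1.1\beta_k+0.01M_k)^2\le\tfrac54(\beta_k^2+M_k^2).$$

Summing over $k$ proves the theorem. ∎

## Appendix D. Proof of Theorem VI.1

### A. The hard instance

Split $x$ into blocks $x^1,\dots,x^T\in\mathbb R^m$, where $m=\lfloor p/T\rfloor$. Any remaining coordinates are constrained to zero and ignored by the losses.

In each block $\ell$, take unit vectors $a_1^\ell,\dots,a_n^\ell$ with pairwise inner products $1/2$. Rotate the blocks by independent Haar-distributed orthogonal matrices. We call these vectors *tips*. Let $\mathbb B$ be the ball of radius $1/4$ about the origin, and set

$$K_j^\ell=\operatorname{conv}(\mathbb B\cup\{a_j^\ell\}),\qquad \mathcal M^\ell=\bigcup_jK_j^\ell,\qquad \mathcal M=\prod_\ell\mathcal M^\ell .$$

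Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. Let $\phi=2+\arctan$. Define $\Gamma_i^0=1$ and

$$\Gamma_i^\ell(x)=\sum_{j:\ \operatorname{dist}_G(i,j)\ge D_G}\chi(|x^\ell-a_j^\ell|),\qquad f_i(x)=-\sum_{\ell=1}^T\Gamma_i^{\ell-1}(x)\,\phi(\langle a_i^\ell,x^\ell\rangle).$$

Thus reaching tip $j$ of one block activates the next block only at agents far from $j$.

The terms of $\Gamma_i^\ell$ have disjoint supports, and each block occurs in at most two terms of $f_i$. Hence $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Also $-4T\le f_i\le0$ and $|\nabla f_i(0)|=1$. We take $L=L_0$ until the final rescaling.

**Lemma 6.** If $z\in\mathcal M$ and $|z^T-a_j^T|>1/8$ for all $j$, then $\operatorname{dist}(0,\partial F(z))\ge1/20$.

*Proof.* Let $\ell$ be the first block of $z$ that is farther than $1/8$ from all its tips. By the definition of $D_G$, we have $\Gamma_i^{\ell-1}(z)=1$ for at least half of the agents.

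Let $\nu$ be a limiting normal to $\mathcal M$ at $z$. It is a limit of regular normals at points tending to $z$. Along a subsequence, block $\ell$ of these points lies in a single convex set $K_j^\ell$. Therefore $z^\ell\in K_j^\ell$ and $\langle\nu^\ell,a_j^\ell-z^\ell\rangle\le0$.

Write $z^\ell=\theta a_j^\ell+(1-\theta)b$ with $b\in\mathbb B$ and $\theta<1$. The direction $e=a_j^\ell-b$ satisfies

$$|e|\le\tfrac54,\qquad \langle\nu^\ell,e\rangle\le0,\qquad \langle a_i^\ell,e\rangle\ge\tfrac14\quad\text{for all } i.$$

It points from $z^\ell$ toward tip $j$. Every other tip $a_i^\ell$ is at distance at least $1/2$, because $\langle z^\ell,a_i^\ell\rangle\le1/2$. Hence every $\Gamma_i^\ell$ has a nonnegative derivative along $e$.

Since $\phi>0$, and $\phi'\ge\frac12$ on $[-1,1]$, the derivative of $f$ along $e$ is at most $-\frac12\cdot\frac12\cdot\frac14$. Dividing by $|e|$ gives $|\nabla f(z)+\nu|\ge1/20$. ∎

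### B. Propagation of information

Consider agent $i$ after $(\ell-1)D_G+s$ rounds, where $1\le\ell\le T-1$ and $0\le s<D_G$. Call a tip *visible* if it belongs to a block before $\ell$, or if it is $a_j^\ell$ with $\operatorname{dist}_G(i,j)\le s$. All other tips are *hidden*. These index sets are deterministic. A tip visible to an agent is visible to that agent and its neighbors one round later.

Within a block, let $S$ be the set of visible indices. The component of a hidden tip orthogonal to the visible tips is

$$v_j=a_j-\frac1{|S|+1}\sum_{i'\in S}a_{i'},\qquad \tfrac12\le|v_j|^2\le1 .$$

Call a point $x$ *uninformed* if $|\langle x^{\ell'},v_j^{\ell'}\rangle|\le|x^{\ell'}|/(8n)$ for every hidden tip $a_j^{\ell'}$.

Let $\tilde f_i$ consist of the first $\ell$ terms of $f_i$. Let $\tilde{\mathcal M}$ be the product over the blocks of the sets $\mathbb B\cup\bigcup_{j\in S}K_j$. Both depend only on visible tips, and $\tilde f_i$ is $L_0$-smooth.

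**Lemma 7.** If $x$ is uninformed, then each block of $x$ is farther than $1/4$ from its hidden tips. Moreover, $f_i=\tilde f_i$ near $x$, and $\mathcal P_{\mathcal M}(x)=\mathcal P_{\tilde{\mathcal M}}(x)$.

*Proof.* We work in one block and omit its index. If a hidden tip satisfied $|x-a_j|\le1/4$, then

$$\tfrac12\le\langle a_j,v_j\rangle\le\tfrac14+\tfrac5{32n},$$

which is impossible. For $\ell'\ge\ell$, the sum $\Gamma_i^{\ell'}$ involves only hidden tips, so it vanishes near $x$. This proves the first two claims.

Suppose that a nearest point $z$ to $x$ lies outside the truncated set. Then $z$ is the projection onto a hidden $K_j$, and $z\notin\mathbb B$. If $\langle x,a_j\rangle\le|x|/4$, the projection of $x$ onto $\mathbb B$ would satisfy the optimality condition on $K_j$. Hence $\langle x,a_j\rangle>|x|/4$.

Because $x$ is uninformed, $S$ is then nonempty and $\lambda:=\max_{i'\in S}\langle x,a_{i'}\rangle>|x|/8$. It follows that

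$$\langle x,a_j\rangle\le\Big(1-\frac1n\Big)\lambda+\frac{|x|}{8n}<\lambda .$$

The point $z$ belongs to a ball $\theta a_j+(1-\theta)\mathbb B$ with $\theta>0$. Replace $a_j$ by a visible tip attaining $\lambda$. The new ball lies in the truncated set, has the same radius, and has its center strictly closer to $x$. If $x\ne z$, it contains a point closer to $x$ than $z$. If $x=z$, it contains $z$. Both cases are contradictions. ∎

Now simulate the method, answering every query with the current $\tilde f_i$ and $\tilde{\mathcal M}$. By induction, an agent's data depend only on the seed and its visible tips.

Given these data, each hidden $v_j$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $m-n$. A uniform unit vector $v\in\mathbb R^d$ satisfies $\Pr(|\langle x,v\rangle|>\lambda|x|)\le2e^{-d\lambda^2/2}$ [25, Lemma 2.2].

There are at most $2Qn^2T$ query points, outputs of $\operatorname{prox}_{\alpha\tilde f_i}$ and reported points. The probability that one of them is not uninformed is therefore at most

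$$4Qn^3T^2\exp\Big(-\frac{m-n}{128n^2}\Big)\le\frac12,$$

provided that $C$ is large enough.

Outside this event, Lemma 7 shows that all simulated answers are the true ones. For a proximal query at $y$, the simulated answer $x$ is uninformed, so it solves $x+\alpha\nabla f_i(x)=y$, whose solution is unique. The simulated and true runs thus coincide.

All tips of block $T$ are hidden. Block $T$ of every reported point is therefore farther than $1/4$ from each of them. By Lemma 6, every reported stack satisfies

$$\mathcal R(\mathbf x)\ge\min\{1/400,\ L_0^2/64\}=1/400 .$$

By Fubini's theorem, some fixed choice of rotations has this property with probability at least $1/2$ over the seed.

Finally, apply the construction with $f_i$ replaced by $(L\lambda^2/L_0)f_i(\cdot/\lambda)$ and $\mathcal M$ by $\lambda\mathcal M$, where $(L\lambda/L_0)^2=1600\epsilon$. The losses become $L$-smooth, and $\mathcal R$ is multiplied by $1600\epsilon$. Moreover,

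$$F(0)-F^*\le6400L_0T\epsilon/L,\qquad H^2\le1600\epsilon .$$

Taking $c=1/(6400L_0)$ proves claims 1 and 2.

### C. The networks

There are arbitrarily large $3$-regular graphs whose random walks have second eigenvalue at most $\cos\vartheta_0$, for an absolute constant $\vartheta_0\in(0,\pi)$ [26]. Take one with $N\ge\max\{h,24\}$ vertices, and replace every edge by a path of length $h$. The resulting graph $G$ has $Nh\le n\le2N^2$ vertices. Set $W=I-\operatorname{Lap}(G)/6$, which is positive semidefinite and satisfies Assumption 1.

We estimate the gap by the subdivision argument of [27]. Let $\psi$ be an eigenvector of the random walk on $G$ with eigenvalue $\cos\vartheta$, where $0<\vartheta<\pi/h$. At position $j$ on the path between original vertices $u$ and $v$, its value is

$$\frac{\psi(u)\sin((h-j)\vartheta)+\psi(v)\sin(j\vartheta)}{\sin(h\vartheta)}.$$

In particular, $\psi$ does not vanish on all original vertices. The equation at $u$ becomes $\frac13\sum_{v\sim u}\psi(v)=\cos(h\vartheta)\psi(u)$, where $\sim$ is adjacency in the original graph. Hence $h\vartheta\ge\vartheta_0$.

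Since all degrees are $2$ or $3$, comparing Rayleigh quotients gives $1-\sigma_2=\Omega(h^{-2})$. For the reverse bound when $h\ge2$, use the test vector equal to $\sin(\pi j/h)$ on one path, its negative on another, and zero elsewhere.

For an integer $b\ge0$, every ball of radius $bh$ in $G$ has at most $6h2^b$ vertices. This is at most $n/2$ when $2^b\le N/12$. Therefore

$$D_G\ge h\lfloor\log_2(N/12)\rfloor=\Omega\big(\log n/\sqrt{1-\sigma_2}\big). \qquad∎$$
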